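# LMI approximations for ternary and quaternary forms: the exponent six

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cone of positive semidefinite forms is approximated from inside by the forms that become sums of squares after multiplication by $(\sum x_i^2)^r$. We determine the exponent in the rate of this approximation in two cases. For ternary forms of degree $2m\ge6$ and large $r/m$, the worst-case error lies between constant multiples of $(m/r)^6$ and $((m/r)\log(r/m))^6$. For each fixed positive semidefinite quaternary form the error is $O(r^{-\alpha})$ for every $\alpha<6$, and a classical example has error at least a constant times $r^{-6}$.

As a consequence, for polynomials in three variables, the perturbation weight $1/(r+1)$ in the unconstrained minimization scheme of Zuluaga, Vera and Peña can be reduced to $(r+1)^{-\alpha}$ for every $\alpha<6$, but for no $\alpha>6$.

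## 1 Introduction

A recurring question about semidefinite approximations of polynomial optimization problems is how fast they converge. Zuluaga, Vera and Peña [13] approximate the cone of positive semidefinite (psd) forms by the cones $K^r_{n,2m}$ of forms whose product with $(\sum x_i^2)^r$ is a sum of squares (sos). They recall a psd quaternary octic that belongs to none of these cones [13, Remark 1]. They also derive a scheme for unconstrained minimization in which the objective at level $r$ is perturbed with weight $1/(r+1)$ [13, Example 1].

Here we show that the octic is the slowest quaternary form, as far as the exponent of convergence is concerned. That exponent is six. The same form determines how quickly the perturbation may decay for objectives in three variables. Both facts rest on a uniform sixth-order bound for ternary forms.

Reznick's theorem [10] gives an error $O(1/r)$, which Fang and Fawzi [7] improved to $O(1/r^2)$. The strongest general bound that we know is $O(r^{-4})$ for each fixed polynomial on a sphere, recently announced with formal certificates by Blomenhofer et al. [2]. Their examples for the Schmüdgen hierarchy on cubes have error of order $r^{-4}$ in dimension four, but only $r^{-6}$ in dimension three. We show that on the three-dimensional sphere six is the correct exponent. For ternary forms, Scheiderer [12] proved that every psd form belongs to some $K^r_{3,2m}$, while Reznick [11] proved that no single level suffices when $2m\ge6$. We quantify the distance between these two statements up to a logarithmic factor. Our proofs do not use [2].

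The main tool is a stable version of Hilbert's theorem on ternary quartics. On a small disc of radius $s$, a nonnegative polynomial in two variables is within $O(s^6)$ of a sum of squares of uniformly bounded holomorphic functions. The most degenerate cases are treated by a fixed point argument on conics and by a matrix factorization.

Several auxiliary ideas are borrowed. Splitting off a square at a zero of order two is the device of Fefferman and Phong [8]. Rescaling a form that is not sos to obstruct regular decompositions appears in [4], and the examples of [2] are of this kind. Polynomial approximation of smooth sos decompositions is used by Bach and Rudi [1], and kernel inversion is used in [7, 10].

Section 2 states the results. Section 3 proves the lower bounds, and Section 4 converts local approximations into certificates. Sections 5 and 6 prove the upper bounds for ternary and quaternary forms. We do not decide whether the logarithmic factor is needed, or what happens at $\alpha=6$.

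## 2 Preliminaries and main results

### 2.1 Forms and approximation errors

Let $P_{n,2m}$ and $\Sigma_{n,2m}$ be the cones of psd and sos forms of degree $2m$ in $n$ variables, and let $\mathbb S^{n-1}$ be the unit sphere. Following [13], put
$$K^r_{n,2m}:=\{\theta:\ |x|^{2r}\theta(x)\in\Sigma_{n,2m+2r}\}.$$

**Definition 1** For $\theta\in P_{n,2m}$ let
$$\varepsilon_r(\theta):=\inf\{\varepsilon\ge0:\ \theta+\varepsilon|x|^{2m}\in K^r_{n,2m}\}.$$
Let $e_{n,2m}(r)$ be the supremum of $\varepsilon_r(\theta)$ over the forms with $0\le\theta\le1$ on $\mathbb S^{n-1}$.

**Observation 1** *A form of degree $2m$ belongs to $K^r_{n,2m}$ if and only if it agrees on $\mathbb S^{n-1}$ with a sum of squares of polynomials of degree at most $m+r$.*

Indeed, averaging over $x\mapsto-x$ separates each polynomial into its even and odd parts, and these can be homogenized with powers of $|x|^2$.

**Theorem 1 (Hilbert [9])** *$P_{3,4}=\Sigma_{3,4}$, whereas $P_{3,6}\ne\Sigma_{3,6}$ and $P_{4,4}\ne\Sigma_{4,4}$.*

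An explicit element of $P_{3,6}\setminus\Sigma_{3,6}$ is the sextic of Choi and Lam [5],
$$S(x,y,z):=x^2y^4+y^2z^4+z^2x^4-3x^2y^2z^2.$$
The octic of [13, Remark 1], which goes back to Delzell, is $\Delta:=x_1^2S(x_2,x_3,x_4)+x_4^8$.

**Theorem 2** *There are absolute constants $c,C>0$ such that for $m\ge3$ and $r\ge Cm$,*
$$c\Big(\frac mr\Big)^6\le e_{3,2m}(r)\le C\Big(\frac mr\log\frac rm\Big)^6.$$

**Theorem 3** *Let $\theta\in P_{4,2m}$ and $\alpha<6$. Then $\varepsilon_r(\theta)=O(r^{-\alpha})$, with a constant depending on $\theta$ and $\alpha$. On the other hand, $\varepsilon_r(\Delta)\ge cr^{-6}$ for some $c>0$ and all large $r$.*

**Proof of Theorems 2 and 3.** The lower bounds are Proposition 1. The upper bounds are proved in Sections 5.1 and 6.2. □

The dependence on $\theta$ in Theorem 3 cannot be removed, since Proposition 1 also gives $e_{4,2m}(r)\ge c(m/r)^4$ for $r\ge m\ge2$.

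### 2.2 Holomorphic sums of squares

Holomorphic functions are assumed to be real at real points, except for explicitly complex factors. For a vector $p$ of functions we write $p^2:=\sum p_i^2$, and $|p|$ is the Hermitian norm. For a scalar polynomial or power series $f$, the homogeneous component of degree $j$ is $f_j$. The largest absolute value of a coefficient of $f$ is $\|f\|$. The constants $c,C>0$ may change from line to line.

**Observation 2**

(i) *If $\phi$ is holomorphic near a closed disc centered at $0$ and nonnegative on its real diameter, then $\phi=p_1^2+p_2^2$ in the open disc, with $|p_i|^2\le\max|\phi|$.*

(ii) *Let $f\ge0$ be analytic near $0\in\mathbb R^d$, with a zero of order two there. In suitable linear coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$,*
$$f=U(x,y)\,(y-\psi(x))^2+\phi(x),\qquad U(0)>0,\quad\phi\ge0.\tag{1}$$
*If $f$ is a polynomial, then (1) holds on a fixed complex neighborhood for all nearby nonnegative polynomials of bounded degree, with $U,\psi,\phi$ depending continuously on the polynomial.*

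For (i), assume $\phi\ne0$ and put $h^*(z):=\overline{h(\bar z)}$. Real zeros in the open disc have even order, so $\phi=BB^*\chi$, where $B$ is a finite complex Blaschke product and $\chi$ has no zeros there. With $h:=B\sqrt\chi$, take $p_1=(h+h^*)/2$ and $p_2=(h-h^*)/2i$. For (ii), arrange that $f_{yy}(0)>0$ and solve $f_y(x,\psi(x))=0$ by the implicit function theorem.

### 2.3 Zeros of psd ternary quartics

Suppose that (1) describes an isolated zero in the plane, so that $\phi$ has some finite order $2k$. The germs $g$ with $g^2\le Cf$ near the zero form the ideal $I=(y-\psi,x^k)$. This ideal has colength $k$, and $f\in I^2$.

**Lemma 4** *A nonzero $F\in P_{3,4}$ satisfies one of the following.*

(a) *$F=\ell^2Q$, with $\ell$ linear and $Q$ psd.*

(b) *$F=q^2$, with $q$ nondegenerate and indefinite.*

(c) *$F$ is a positive definite form in two independent linear forms.*

(d) *$F$ has finitely many real projective zeros, possibly none, all of order two.*

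*In case (d), let $Z$ be the scheme defined by the ideals $I$ at these zeros. Then $Z$ has length at most four, it meets every real line in length at most two, and its homogeneous ideal is generated in degrees at most two.*

**Proof.** Write $F=\sum q_i^2$. If $F$ has a real zero of order four, then it is a binary form, and (a) or (c) holds. Assume that it has none.

If the $q_i$ have a common factor, then (a) or (b) holds, or $F$ is the square of a definite form and (d) holds with $Z$ empty. Otherwise two real combinations of the $q_i$ are coprime. Then (d) holds, and $Z$ lies in the intersection of these two conics, which has length four.

If a line met $Z$ in length three or more, then $F$ would have at least six zeros on it, counted with multiplicity. It would then vanish on the line, contrary to (d).

If $Z$ has length four, it is the complete intersection, and the two conics generate its ideal. Otherwise $Z$ imposes independent conditions on linear forms. Its ideal is then 2-regular, and hence generated in degrees at most two [6, Ch. 4]. □

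## 3 Lower bounds

Write $v=(v',v_n)$ for points of $\mathbb S^{n-1}$. For $X\in\mathbb R^{n-1}$ put $\operatorname{Exp}X:=(X\sin|X|/|X|,\ \cos|X|)$.

**Lemma 5** *Let $\phi$ be a polynomial of degree at most $2s$ on $\mathbb R^{n-1}$ that is not sos, and let $B\ge1$. There is $\kappa\in(0,\frac12]$ such that, for integers $D\ge1$ and $0<\delta\le\kappa/D$, no sum $\sigma$ of squares of polynomials of degree at most $D$ satisfies both*
$$\sigma(v)\le B(1+|v'|/\delta)^{2s}\ \text{ on }\mathbb S^{n-1},\qquad|\sigma(\operatorname{Exp}\delta X)-\phi(X)|\le\kappa\ \text{ for }|X|\le1.\tag{2}$$

**Proof.** Suppose that $\sigma=p^2$ satisfies (2). For a unit vector $e$, the function $a(t):=p(\operatorname{Exp}te)$ is a vector of trigonometric polynomials of degree at most $D$. For real $t$,
$$|a(t)|\le\sqrt B\,(D\delta)^{-s}(1+D|\sin t|)^s.$$
Thus $a(t)\,(\sin Dt/(D\sin t))^s$ has degree at most $(s+1)D$ and is bounded by $C(D\delta)^{-s}$ on the real line. It therefore obeys a bound of the same form on the complex disc $|t|\le1/D$. The second factor is bounded away from zero on that disc, so $|a|\le C(D\delta)^{-s}$ there.

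By Cauchy's estimates, $a$ differs from its Taylor polynomial of degree $s$ by at most $CD\delta\le C\kappa$ for $|t|\le\delta$. Let $\tilde p$ be the Taylor polynomial of degree $s$ of $X\mapsto p(\operatorname{Exp}\delta X)$. Then $|\tilde p^2-\phi|\le C\kappa$ on the unit ball, where $C$ depends only on $\phi,s,B$. The cone of sos polynomials of degree at most $2s$ is closed, so this is impossible for small $\kappa$. □

**Proposition 1**

(i) *For $r\ge m$, we have $e_{3,2m}(r)\ge c(m/r)^6$ if $m\ge3$, and $e_{4,2m}(r)\ge c(m/r)^4$ if $m\ge2$.*

(ii) *Let $\lambda\in\mathbb R$ and let $\omega$ be a quaternary octic form. There is $c>0$ such that, for all large $r$ and $0\le\varepsilon\le cr^{-6}$,*
$$x_1^2S(x_2,x_3,x_4)+\lambda x_4^8+\varepsilon\omega\notin K^r_{4,8}.$$

**Proof.** (i) Let $(n,s)$ be $(3,3)$ or $(4,2)$, and fix $\Phi\in P_{n,2s}\setminus\Sigma_{n,2s}$. Let $k$ be the largest odd integer not exceeding $m/s$. The odd polynomial $A(t):=\sin(k\arcsin t)$ has degree $k$. On $[-1,1]$ it satisfies $|A(t)|\le\min(1,k|t|)$ and $A(t)=kt+O(k^3|t|^3)$.

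Put $D:=m+r$ and $\delta:=\kappa'/D$, where $0<\kappa'\le1$, and let
$$\theta(v):=\Phi\big(A(v_1),\dots,A(v_{n-1}),k\delta v_n\big).$$
This is an even polynomial of degree at most $2m$. On the sphere it agrees with a form in $P_{n,2m}$ and is bounded by an absolute constant.

For $0\le\varepsilon\le(k\delta)^{2s}$, the function $\sigma:=(\theta+\varepsilon)/(k\delta)^{2s}$ satisfies the first inequality in (2) with an absolute $B$. Moreover, for $|X|\le1$,
$$\sigma(\operatorname{Exp}\delta X)=\Phi(X,1)+O(\kappa'^2)+\varepsilon/(k\delta)^{2s}.$$
Take $\kappa$ from Lemma 5, and then take $\kappa'\le\kappa$ small. Observation 1 gives $\varepsilon_r(\theta)\ge\kappa(k\delta)^{2s}/2\ge c(m/r)^{2s}$.

(ii) Apply Lemma 5 with $x_1$ in the role of $v_n$, and with $\phi=S$, $D=r+4$ and $\delta=\kappa/D$. Let $\sigma$ be $\delta^{-6}$ times the given form. For $\varepsilon\le\delta^6$ the first inequality in (2) holds with $B=B(\lambda,\omega)$. Also $\sigma(\operatorname{Exp}\delta X)=S(X)+O(\delta^2+\varepsilon\delta^{-6})$, which gives the second inequality for large $r$ and small $c$. □

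## 4 From local approximations to certificates

For $u\in\mathbb S^{n-1}$, let $\pi_u$ be the orthogonal projection onto $u^\perp$. Constants in this section depend only on $n$.

**Proposition 2** *Let $\theta$ be a form of degree $2m$ with $|\theta|\le1$ on $\mathbb S^{n-1}$, and let $0<\rho\le1/m$ and $0<\varepsilon\le\frac12$. Assume that for every $u\in\mathbb S^{n-1}$ there is a holomorphic vector $p_u$ on the ball $|w|<\rho$ of the complexification of $u^\perp$, such that $|p_u|\le1/\varepsilon$ and*
$$|\theta(v)-p_u(\pi_uv)^2|\le\varepsilon$$
*for all $v\in\mathbb S^{n-1}$ within angle $\rho/2$ of $u$. Then $\varepsilon_r(\theta)\le C\varepsilon$ for $r\ge C\rho^{-1}\log(1/\varepsilon)$.*

**Proof.** Let $\vartheta$ be the angle between $u$ and $v$. The function
$$J_L(u,v):=\Big(\frac{\sin(L\vartheta/2)}{L\sin(\vartheta/2)}\Big)^2$$
is a polynomial of degree $L-1$ in $u^{\mathrm T}v$. It is at most $\min(1,(\pi/L\vartheta)^2)$, and it is at least $1-L^2\vartheta^2/12$ when $L\vartheta\le1$. Hence $\int J_L^{2N}du\ge c(L\sqrt N)^{1-n}$. Let $\Lambda_{L,N}:=J_L^{2N}/\int J_L^{2N}du$.

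Take $N:=\lceil3\log_2(1/\varepsilon)\rceil+n$ and $L:=\lceil8\pi/\rho\rceil$. Let $\tilde p_u$ be the Taylor polynomial of degree $N$ of $p_u$. Cauchy's estimates give
$$|p_u-\tilde p_u|\le\varepsilon^{-1}2^{-N}\quad(|w|\le\rho/2),\qquad|\tilde p_u(w)|\le2\varepsilon^{-1}\max(1,2|w|/\rho)^N.$$
Choose a measurable map $u\mapsto u^*$ that has finite range and moves points by an angle of at most $\rho/4$. Then
$$\sigma(v):=\int\Lambda_{L,N}(u,v)\,\tilde p_{u^*}(\pi_{u^*}v)^2\,du$$
is a sum of squares of polynomials of degree at most $NL$.

The region $\vartheta\le\rho/4$ contributes at most $4\varepsilon$ to $|\sigma(v)-\theta(v)|$. With the substitution $s=4\vartheta/\rho$, the rest contributes at most
$$C\varepsilon^{-2}N^{(n-1)/2}\int_1^\infty(2s)^{-4N}s^{2N+n-2}\,ds\le C\varepsilon.$$
Thus $R:=\theta-\sigma$ has degree at most $D:=2NL$, and $\|R\|_\infty\le C\varepsilon$ on the sphere.

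Let $\mathcal L$ be the integral operator with kernel $\Lambda_{L',n}$. By the Funk–Hecke formula, it preserves the space of polynomials of degree at most $D$ on the sphere. We have $\int\vartheta\,\Lambda_{L',n}\,du\le C/L'$. Hence, for $L'$ a large enough multiple of $D$, Bernstein's inequality on great circles gives $\|I-\mathcal L\|\le\frac12$ on this space in the supremum norm.

It follows that $R=\mathcal LR'$ with $\|R'\|_\infty\le2\|R\|_\infty$. Therefore
$$R+2\|R\|_\infty=\mathcal L\big(R'+2\|R\|_\infty\big)$$
is a sum of squares of polynomials of degree at most $CD$. Add $\sigma$ and apply Observation 1. □

## 5 Ternary forms

### 5.1 Local approximation in the plane

**Proposition 3** *There are absolute constants $c,C>0$ with the following property. Let $T$ be a polynomial of degree at most five on $\mathbb R^2$ such that $\|T\|\le1$ and $T+|z|^6\ge0$ on the unit disc. For every $0<s\le1$ there is a holomorphic vector $p$ on the complex ball $|z|<cs$ with*
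$$|p|\le C,\qquad|T-p^2|\le Cs^6.$$

We first deduce the upper bound in Theorem 2. Let $0\le\theta\le1$ on $\mathbb S^2$, fix $u\in\mathbb S^2$, and put $f(z):=\theta(u+z/4m)$ for $z\in u^\perp$. For a unit vector $e\perp u$ we have $\theta(u+te)=(1+t^2)^ma(\arctan t)$, where $a$ is a trigonometric polynomial of degree at most $2m$ bounded by one. This expression is bounded by an absolute constant for complex $|t|\le1/2m$. Consequently $\|f_{\le5}\|\le C$, and $|f-f_{\le5}|\le C|z|^6$ on the real unit disc.

Proposition 3, applied to a constant multiple of $f_{\le5}$, gives a bounded $p$ with $|f-p^2|\le Cs^6$ at the real points of the ball $|z|<cs$. Set
$$p_u(w):=(1-w^2)^{m/2}\,p\big(4mw/\sqrt{1-w^2}\big).$$
For small $s$, these vectors satisfy the hypothesis of Proposition 2 with $\rho=cs/m$ and $\varepsilon=Cs^6$. Taking $s=C(m/r)\log(r/m)$ proves the bound.

The proof of Proposition 3 needs two lemmas.

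### 5.2 Perturbations of a squared conic

**Lemma 6** *There are $\eta,C>0$ with the following property. Let $0<\tau\le1$, and assume one of the following.*

(a) *$q_\circ=xy$, $\deg f\le6$, $\|f_6\|\le\tau^2$, and $f\ge0$ on $\mathbb R^2$.*

(b) *$q_\circ=x^2+y^2-1$, $\deg f\le5$, and $f\ge0$ on the disc of radius two.*

*If $\|f-q_\circ^2\|\le\eta$ and $\|f_5\|\le\tau$, then*
$$f=\sigma+q^2+qe-\gamma q^3.\tag{3}$$
*Here $\sigma$ is a sum of squares of cubics, $q$ is quadratic, $\|q\|\le C$, $\|e\|\le C\tau$ and $0\le\gamma\le C\tau$. In case (a), $\gamma=0$ and $\deg e\le4$. In case (b), $\deg e\le3$.*

**Proof.** Let $d$ range over the polynomials of degree at most two with $\|d\|\le\eta_1$, where $\eta_1$ is small. Put $q:=q_\circ+d$ and $h:=f-q_\circ^2+d^2$, so that
$$f=h+q(q_\circ-d).\tag{4}$$
Then $h\ge0$ on the real conic $q=0$. We claim that there are $k$ and $\gamma$ such that
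$$h-qk+\gamma q^3\ \text{is sos},\qquad\|k\|\le C\|h\|,\qquad\|k_{\ge3}\|\le C\tau,\qquad0\le\gamma\le C\tau,\tag{5}$$
where $\gamma=0$ and $\deg k\le4$ in case (a), and $\deg k\le3$ in case (b).

In case (a), $q=XY-\beta$ in affine coordinates close to $(x,y)$, with $\beta$ small. By a limiting argument in $d$ we may assume $\beta\ne0$. The polynomial $X^6h(X,\beta/X)$ is nonnegative and has degree at most twelve, so it is a sum of two squares. Hence $h$ agrees on the conic with $\sigma=p_1^2+p_2^2$, where
$$p_i\in\operatorname{span}\{1,X,X^2,X^3,Y,Y^2,Y^3\}.$$
The maximum over the arcs $1\le X\le2$ and $1\le Y\le2$ of the conic is a norm on this space. This is true also at $\beta=0$, and hence uniformly for small $\beta$. Thus $\|p_i\|^2\le C\|h\|$. Letting $X\to\infty$ and $Y\to\infty$ along the conic shows that the cubic coefficients of $p_i$ are $O(\tau)$.

Now write $h-\sigma=qk$. The left side has norm $O(\|h\|)$, and its components of degrees five and six are $O(\tau)$. This gives (5).

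In case (b), $q=\mu(|w|^2-1)$, where $\mu$ is close to one and $w$ is a complex-valued affine function close to $x+iy$. On $|w|=1$, the function $h$ is a nonnegative trigonometric polynomial of degree at most five, and its fifth coefficient is $O(\tau)$. By the Fejér–Riesz theorem it equals $|\sum_{j=0}^5a_jw^j|^2$, where the complex polynomial is zero or has no roots in the open unit disc. Then $|a_j|\le\binom5j|a_0|$ and $a_5\bar a_0=O(\tau)$. Hence $a_5\bar a_j=O(\tau)$ for all $j$. Also $|a_j|^2\le C\|h\|$. Put
$$\sigma:=|a_0\bar w^2+a_1\bar w+a_2+a_3w+a_4w^2+a_5w^3|^2,\qquad\gamma:=|a_5|^2/\mu^3.$$
The polynomial $h-\sigma+\gamma q^3$ vanishes on the conic. It has degree at most five, norm $O(\|h\|)$, and quintic component $O(\tau)$. Division by $q$ gives (5).

Take $\eta:=\eta_1^2$, with $\eta_1$ so small that $C\|h\|\le2\eta_1$ in (5). To each $d$ associate the set of all $k_{\le2}/2$, where $(k,\gamma)$ satisfies (5) with the bound on $\|k\|$ relaxed to $2\eta_1$. This set is a nonempty convex subset of the ball $\|d\|\le\eta_1$, and the correspondence has closed graph. Kakutani's fixed point theorem gives $d$, $k$ and $\gamma$ with $k_{\le2}=2d$. Then (4) yields (3) with $e=k_{\ge3}$. □

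### 5.3 Monic quartics

From here to the end of Section 5 we work with sequences. We suppress the index and pass to subsequences freely.

Call a sequence of polynomials in $y$ *reduced* if its terms are sums of a fixed number of squares of polynomials of degree at most two in $y$, whose coefficients are holomorphic and uniformly bounded on a fixed disc about $x=0$.

**Lemma 7** *Let $W$ be a sequence of monic quartics in $y$ with uniformly bounded holomorphic coefficients on a fixed disc about $x=0$.*

(i) *$W+C$ is reduced for every large constant $C$.*

(ii) *Assume that $W$ has no $y^3$ term and is nonnegative at real points. Assume also that $W=p^2+O(\tau^2)$ on a fixed complex neighborhood of the origin, where $0<\tau\to0$ and $p$ is a uniformly bounded holomorphic vector of fixed length. Then $W+C\tau^2$ is reduced for some constant $C$.*

**Proof.** (i) Comparing coefficients gives $W=(y^2+a_1y+a_2)^2+(y+a_3)^2+a_4$ with bounded holomorphic $a_i$. For large $C$, the function $a_4+C$ has a bounded holomorphic square root.

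(ii) By Montel's theorem we may assume $W\to W^\circ$ and $p\to p^\circ$.

If $W^\circ(0,y)$ has no real root, we group the roots by half-plane. This gives $W=hh^*$ near $x=0$, where $h$ is a complex monic quadratic with bounded holomorphic coefficients. Thus $W$ is reduced.

If $W^\circ(0,y)$ has a real root of multiplicity exactly two, then $W$ factors near $x=0$ into two coprime real monic quadratics with bounded holomorphic coefficients. Neither factor can have a simple real root, so each has the form $(y-\psi(x))^2+\phi(x)$ with $\phi\ge0$. By Observation 2(i), $W$ is reduced.

The remaining case is $W^\circ(0,y)=y^4$. Then $p^\circ(0,y)=y^2u(y)$, where $u$ is a holomorphic vector with $u^2=1$. Choose real symmetric anticommuting matrices $E_i$ with $E_i^2=I$, and put
$$A:=\Big(\sum u_iE_i\Big)\Big(\sum p_iE_i\Big)=y^2I+E.$$
Then $A^{\mathrm T}A=p^2I$.

Give power series $\sum_jC_j(x)y^j$ the norm $\sum_jr_0^j\sup_{|x|\le r_1}\|C_j(x)\|_{\rm op}$. Fix a small $r_0$ and then a small $r_1$. Far enough along the sequence, $E$ has norm at most $r_0^2/4$. The operator $\Pi(\sum C_jy^j):=\sum_{j\ge2}C_jy^{j-2}$ has norm at most $r_0^{-2}$. By contraction, the equation $B=I-\Pi(BE)$ has a solution within distance $1/3$ of $I$. Consequently
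$$M:=BA=y^2I+M_1(x)y+M_0(x),$$
where $M_1y+M_0$ has norm at most $r_0^2/3$. The matrix $B$ is invertible for $|y|\le r_0$, and $M$ is invertible for $|y|\ge r_0$.

Weierstrass preparation gives $p^2=U\widetilde W$ on $|y|\le r_0$, where $U$ has no zeros and $\widetilde W$ is a monic quartic. Hence
$$U^{-1}B^{-\mathrm T}B^{-1}=\widetilde W\,M^{-\mathrm T}M^{-1}.$$
The right side is rational in $y$ and has no poles in $|y|\ge r_0$. By the identity it has none in $|y|<r_0$ either. It tends to $I$ at infinity, so it equals $I$. Thus $\widetilde WI=M^{\mathrm T}M$, and the first column of $M$ shows that $\widetilde W$ is reduced.

The power sums of the roots of $\widetilde W$ and of $W$ are contour integrals over $|y|=r_0$ of powers of $y$ times the logarithmic derivatives of $p^2$ and of $W$. Therefore the coefficients of $W-\widetilde W$ are $O(\tau^2)$. To finish, apply (i) to the last term of
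$$W+C\tau^2=(1-\tau^2)\widetilde W+\tau^2\big(\widetilde W+\tau^{-2}(W-\widetilde W)+C\big).\qquad\square$$

### 5.4 Proof of Proposition 3

**Observation 3** *Suppose that $\deg T\le5$, $\|T_{\le4}\|\le A$, and $T+A|z|^6\ge0$ on the unit disc. Then $\|T_5\|\le CA$, and $T+CA|z|^6\ge0$ on $\mathbb R^2$.*

The first assertion follows by evaluating at opposite unit vectors, and it implies the second.

Call a sequence $(f,\tau)$ *admissible* if each $f$ is a nonnegative polynomial of degree at most six on $\mathbb R^2$, and
$$0<\tau\to0,\qquad f_6=O(\tau^2),\qquad f\to F\ne0.$$
Observation 3, applied to $\tau^4f_{\le5}(z/\tau)$, gives $f_5=O(\tau)$. In particular $\deg F\le4$.

Call the sequence *solvable* if, along a subsequence, $f=p^2+O(\tau^2)$ on a fixed complex neighborhood of the origin, where $p$ is a uniformly bounded holomorphic vector of fixed length. Both notions are invariant under a fixed linear change of coordinates.

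It suffices to prove that every admissible sequence is solvable. Indeed, suppose that the $\nu$th term of a sequence $(T,s)$ violates Proposition 3 with $c=1/\nu$ and $C=\nu$. By Observation 3, $\tilde f:=T(sz)+C_0s^6|z|^6$ is nonnegative for an absolute $C_0$. If $\|\tilde f\|=O(s^6)$ along a subsequence, then $p=0$ gives a contradiction. Otherwise $f:=\tilde f/\|\tilde f\|$ and $\tau^2:=s^6/\|\tilde f\|$ form an admissible sequence, and its solvability gives a contradiction.

If $F$ vanishes to order zero or two at the origin, solvability follows by taking $\sqrt f$ or from Observation 2. Otherwise $F$ is a psd binary quartic form, and there are four cases.

**Case 1: $F$ has no repeated complex factor.** Then $F$ is positive definite, and its partial derivatives are coprime. The map $\varphi\mapsto\varphi\cdot\nabla F$ is therefore an isomorphism from pairs of quadratic forms onto quintic forms. It follows that $f_5=\varphi\cdot\nabla f_4$ with $\varphi=O(\tau)$. The quartic $Q:=f_{\le4}-\varphi\cdot\nabla f_{\le3}$ satisfies
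$$Q(z+\varphi(z))=f(z)+O(\tau^2).$$
The image of the disc of radius two under $z\mapsto z+\varphi(z)$ contains the unit disc, so $Q\ge-C\tau^2$ on the unit disc. Outside it, $Q>0$ because $Q\to F$. By Theorem 1, $Q+C\tau^2$ is sos, which proves solvability.

**Case 2: $F$ has a real linear factor of multiplicity exactly two.** In suitable coordinates $F=x^2y^2+\kappa y^4$ with $\kappa\ge0$. A fixed scaling $(x,y)\mapsto(x/t,ty)$ makes $\kappa<\eta/2$. Lemma 6(a), applied with a constant multiple of $\tau$, gives $f=\sigma+(q+e/2)^2+O(\tau^2)$.

**Case 3: $F$ is the square of a definite form.** We may assume $F=(x^2+y^2)^2$ and, after adding $\tau^2$, that $f\ge\tau^2$. Let $z_0$ minimize
$$\max_{0\le j\le3}\|f(z_0+\cdot)_j\|^{1/(4-j)}$$
over the closed unit disc, and let $\delta$ be the minimum. Then $\delta\to0$, $z_0\to0$ and $\tau\le\delta^2$. The polynomials
$$\hat f(z):=\delta^{-4}f(z_0+\delta z)$$
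are bounded, with $\hat f_5=O(\tau\delta)$ and $\hat f_6=O(\tau^2\delta^2)$. We may assume that they converge to a nonnegative quartic $\hat F$ with leading form $F$. By the minimality of $\delta$, the limit has no real zero of order four, and it has no real zero at infinity. Its homogenization is therefore of type (b) or (d) in Lemma 4.

*Type (b).* The conic is a circle. After replacing $z_0$ by $z_0+\delta z_1$ for a fixed $z_1$ and multiplying $\delta$ by a constant, we have $\hat F=(x^2+y^2-1)^2$. Apply Lemma 6(b) to $\hat f_{\le5}+C\tau^2\delta^2$, with parameter $O(\tau\delta)$. In the original variables, (3) becomes
$$f=\tilde\sigma+\tilde q^2\big(\tfrac12-\gamma\delta^{-2}\tilde q\big)+\tfrac12(\tilde q+\tilde e)^2-\tfrac12\tilde e^2+O(\tau^2),$$
where $\tilde\sigma$ is sos, $\tilde q=\delta^2q((z-z_0)/\delta)$ and $\tilde e=\delta^2e((z-z_0)/\delta)$.

Here $\tilde q=O(1)$, and $\tilde e=O(\tau)$ because $\deg e\le3$. Also $\gamma\delta^{-2}=O(\tau/\delta)\to0$, so the factor multiplying $\tilde q^2$ has a bounded holomorphic square root. The identity shows that $\tilde\sigma$ is bounded, and solvability follows.

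*Type (d).* We subtract a square so as to reach Case 1. Near each real zero of $\hat F$, write $\hat f$ in the form (1), and let $2k_j$ be the order of the limit of $\phi$. By Weierstrass preparation, $\phi$ equals $|\pi|^2$ on the real line, up to a factor bounded away from zero. Here $\pi$ is a complex monic polynomial of degree $k_j$ tending to $x^{k_j}$. If $\varpi$ is its coefficientwise real part, then on a fixed real neighborhood of the zero,
$$\hat f\ge c\big((y-\psi)^2+\varpi^2\big).$$

Consider the polynomials $g$ of degree at most two such that, at each zero, $\varpi$ divides $g(x,\psi(x))$. They form a space of dimension at least $6-k$, where $k=\sum k_j\le4$. For such $g$ with $\|g\|\le1$, we have
$$g^2\le C\big(\hat f+C\tau^2\delta^2|z|^6\big)\quad\text{on }\mathbb R^2.\tag{6}$$
Near the zeros, this holds because $|g|\le C(|y-\psi|+|\varpi|)$. Outside a large fixed disc, the expression in parentheses is at least $|z|^4/4$. On the remaining compact set, $\hat f$ is bounded away from zero.

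These spaces converge along a subsequence to a space $V$ of dimension at least $6-k$, whose elements vanish on the scheme $Z$ of Lemma 4. Suppose that all their quadratic components are multiples of $x^2+y^2$. Then $V$ contains a space of affine functions of dimension at least $5-k\ge1$, so $k\le2$ by Lemma 4. That space then has dimension three and contains the constants, so $k=0$. Hence $\dim V=6$, a contradiction.

We can therefore choose $g$ in (6) such that $g_2\to G$, where $G$ is not a multiple of $x^2+y^2$. For a small fixed $t>0$, the sequence
$$f+C\tau^2|z-z_0|^6-t^2\delta^4g\big((z-z_0)/\delta\big)^2$$
is admissible. Its limit $(x^2+y^2-tG)(x^2+y^2+tG)$ has no repeated factor, so Case 1 applies. Adding back the bounded square proves solvability.

**Case 4: $F$ is the fourth power of a linear form.** We may assume $F=y^4$. The polynomials $\tau^4f(z/\tau)$ converge along a subsequence to $y^4$ plus terms of degrees five and six. Apply Weierstrass preparation with their coefficients as parameters, and undo the scaling. On a bidisc of radius $c_0/\tau$ we obtain
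$$f=U\cdot W(x,y-\psi(x)),\qquad W=y^4+w_2(x)y^2+w_1(x)y+w_0(x).$$
Here $w_j=O(\tau^{j-4})$ for $|x|\le c_0/\tau$, and $W\ge0$ for all real $y$ and real $|x|\le c_0/\tau$. On compact sets, $U\to1$, $\psi\to0$ and $w_j\to0$. It suffices to show that $W+C\tau^2$ is reduced.

Let $\lambda$ be the largest of $\sqrt\tau$ and the three numbers $\max_{|x|\le1}|w_j|^{1/(4-j)}$, where $x$ is complex. Then $\lambda\to0$. Put
$$W'(x,y):=\lambda^{-4}W(x,\lambda y),\qquad\tau':=\tau/\lambda^2\le1.$$
If $W'+C\tau'^2$ is reduced, then so is $W+C\tau^2$. This is where degree two in $y$ is needed: it keeps $\lambda^2p(x,y/\lambda)$ bounded. By Lemma 7(i), we may assume $\tau'\to0$.

By Cauchy's estimates, for $j\le2$ the coefficient of $x^ky^j$ in $W'$ has absolute value at most one, and also at most
$$Cc_0^{-k}\tau^{k+j-4}\lambda^{j-4}=Cc_0^{-k}(\tau')^{k+j-4}\lambda^{2k+3j-12}.$$
When $k+j\ge6$, the exponent of $\lambda$ is nonnegative. Hence
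$$|W'-W'_{\le5}|\le C\tau'^2|z|^6\qquad\text{for }|z|\le c_0/(2\tau').$$
Observation 3, after rescaling, shows that $W'_{\le5}+C\tau'^2|z|^6$ is admissible along a subsequence, with parameter $\tau'$.

Its limit is also the limit of $W'$ on compact sets. This limit is monic in $y$ and has no $y^3$ term. By the choice of $\lambda$ it differs from $y^4$, so it is not the fourth power of a linear form. The cases already settled give $W'=p^2+O(\tau'^2)$ near the origin, and Lemma 7(ii) completes the proof. □

## 6 Quaternary forms

### 6.1 Approximation at a point

**Lemma 8** *Let $f\ge0$ be analytic near $0\in\mathbb R^d$, where $d\le3$. Then $f=p^2+O(|x|^6)$ for some vector $p$ of polynomials of degree at most five.*

**Proof.** It suffices to find an analytic $p$ and truncate it. If $f$ has order zero or at least six, the claim is immediate. If it has order two, use (1) and induction on $d$.

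Suppose that the order is four. We may assume $d=3$. Nonnegativity along lines gives $f_4+tf_5+Ct^2\ge0$ on $\mathbb S^2$ for all real $t$. Hence
$$f_5^2\le Cf_4\quad\text{on }\mathbb S^2.\tag{7}$$
Let $V$ be the space of quadratic forms $q$ with $q^2=O(f_4)$ on $\mathbb S^2$. We claim that $f_5$ lies in the ideal generated by $V$. Apply Lemma 4 to $f_4$.

(a) If $f_4=\ell^2\sum\ell_i^2$, then (7) gives $f_5=\ell G$, where $G$ vanishes on the common real kernel of the $\ell_i$. Thus $f_5$ lies in the ideal generated by the forms $\ell\ell_i$.

(b) If $f_4=q^2$, then $f_5$ vanishes on the real conic, so $q$ divides $f_5$.

(c) If $f_4$ is definite in $x_1,x_2$, then (7) gives $f_5\in(x_1,x_2)^2$.

(d) In this case $V$ is the quadratic part of the ideal of $Z$, and $f_5$ belongs to this ideal by (7). The claim follows from the last assertion of Lemma 4.

Subtract from $f_4$ a small multiple of the sum of the squares of a basis of $V$, and apply Theorem 1. This gives $f_4=\sum q_i^2$, where the $q_i$ span $V$. Write $f_5=2\sum q_ih_i$ with cubic forms $h_i$, and take $p_i=q_i+h_i$. □

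### 6.2 Approximation along curves

**Proposition 4** *Let $f$ be a nonnegative polynomial on $\mathbb R^3$, and let $0<\alpha<6$. There are $N$ and $\rho_0>0$ such that, for all $|z|\le2$ and $0<\rho\le\rho_0$, some vector $p$ of polynomials of degree at most $N$ satisfies $|f-p^2|\le\rho^\alpha$ on the real ball with center $z$ and radius $\rho$.*

**Proof.** We may assume that $\alpha$ is rational. Choose a rational $\beta\in(\alpha,6)$, and $\gamma>0$ with $6(1-\gamma)>\alpha$. Set
$$N_1:=\Big\lceil\frac6{1-\beta/6}\Big\rceil,\qquad N_2:=\Big\lceil\frac{N_1+6}\gamma\Big\rceil,\qquad N:=N_1+N_2.$$
Every sum of squares of polynomials of degree at most $N$ can be written with a fixed number of squares. The assertion for a given pair $(z,\rho)$ is therefore a semialgebraic condition.

Suppose that it fails for arbitrarily small $\rho$. Semialgebraic choice [3] gives a semialgebraic curve $z(\rho)$ such that it fails at $(z(\rho),\rho)$ for all small $\rho$. Translate the limit of the curve to the origin. If $|z(\rho)|=O(\rho^{1-\gamma})$, then Lemma 8 gives an error $O(\rho^{6(1-\gamma)})$, a contradiction.

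Otherwise, the Puiseux expansion of the curve has leading exponent $a\in(0,1-\gamma)$. Rotate its limiting direction to the positive third axis, and use the third coordinate $t$ as parameter. Then $z=(\zeta(t),t)$, where $\zeta'$ is bounded, and $\rho(t)\sim ct^{1/a}$. In particular $\rho/t=O(\rho^\gamma)$.

Fix $t_0$ small, and let $\mathcal B$ be the ball with center $(\zeta(t_0),t_0)$ and radius $\rho(t_0)$. There is a constant $A$, independent of $t_0$, such that $|x-\zeta(t)|\le A\rho(t)$ for all $(x,t)\in\mathcal B$.

The slices $f(\zeta(t)+\cdot,t)$ are nonnegative bivariate polynomials of bounded degree and norm. Apply Proposition 3 to their normalized Taylor polynomials of degree five, with $s=\rho(t)^{\beta/6}$, and truncate the resulting vector at degree $N_1$. On the disc of radius $A\rho(t)$, the truncation error is $O((\rho/s)^{N_1})=O(\rho^6)$. We obtain vectors $p_t$ of polynomials of degree at most $N_1$ such that
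$$\big|f(\zeta(t)+A\rho(t)X,\,t)-p_t(X)^2\big|\le C\rho(t)^\beta\qquad(|X|\le1).\tag{8}$$
Condition (8) is semialgebraic, so we may choose $p_t$ semialgebraically in $t$. Its coefficients are bounded, by (8). Put
$$G(x,t):=p_t\Big(\frac{x-\zeta(t)}{A\rho(t)}\Big).$$
On $\mathcal B$, the vector $G$ is bounded and $|f-G^2|\le C\rho(t_0)^\beta$.

The coefficients of $G$ as a polynomial in $x$ are convergent Puiseux series in $t$. They extend holomorphically to the disc $|t-t_0|\le t_0/2$, where they are $O(\rho(t_0)^{-N_1})$. Replace them by their Taylor polynomials of degree $N_2$ at $t_0$. On $\mathcal B$ this changes $G$ by
$$O\big(\rho(t_0)^{-N_1}(\rho(t_0)/t_0)^{N_2}\big)=O(\rho(t_0)^6).$$
The new vector has degree at most $N$, and its error on $\mathcal B$ is $O(\rho(t_0)^\beta)$. For small $t_0$ this contradicts the choice of the curve. □

We can now prove the upper bound in Theorem 3. Scale $\theta$ so that $\theta\le1$ on $\mathbb S^3$. Every $u\in\mathbb S^3$ has a coordinate of absolute value at least $\frac12$, say $u_4$. Apply Proposition 4 to $f=\theta(\cdot,1)$ at $z=u'/u_4$, and put
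$$p_u(w):=v_4^m\,p(v'/v_4),\qquad v=w+u\sqrt{1-w^2}.$$
The vector $p$ has bounded degree and is bounded on a real ball, so it is bounded on the complex ball with the same center and radius. Proposition 2 therefore applies with radius $c\rho$ and $\varepsilon=\rho^\alpha$. It gives $\varepsilon_r(\theta)=O((\log r/r)^\alpha)$. Since $\alpha<6$ is arbitrary, the bound follows.

### 6.3 Unconstrained polynomial optimization

Let $g$ be a polynomial of degree $2m\ge2$ on $\mathbb R^3$ with $g^*:=\inf g>-\infty$, and let $h:=x_1^{2m}+x_2^{2m}+x_3^{2m}$. For $\alpha>0$, define
$$g^r_\alpha:=\sup\big\{l:\ (1+|x|^2)^r\big(g+(r+1)^{-\alpha}h-l\big)\text{ is sos}\big\}.$$
The choice $\alpha=1$ is the scheme of [13, Example 1].

**Corollary 1**

(i) *If $0<\alpha<6$, then $g^r_\alpha\to g^*$. If in addition the infimum is attained, then $|g^r_\alpha-g^*|=O(r^{-\alpha})$.*

(ii) *If $\alpha>6$, then $g^r_\alpha\to-\infty$ for the nonnegative octic $g=x_1^2S(x_2,x_3,1)$.*

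**Proof.** Put $\varepsilon:=(r+1)^{-\alpha}$.

(i) Let $\theta\in P_{4,2m}$ be the homogenization of $g-g^*$. For small $c>0$, the quaternary form $h+x_4^{2m}-c|x|^{2m}$ is positive definite, so it lies in $K^r_{4,2m}$ for large $r$ by [10, Thm. 3.12]. Theorem 3 gives $\varepsilon_r(\theta)<c\varepsilon$ for large $r$. Hence $\theta+\varepsilon(h+x_4^{2m})\in K^r_{4,2m}$, and
$$g^*-\varepsilon\le g^r_\alpha\le\inf(g+\varepsilon h).$$
Both assertions follow.

(ii) The homogenization of $g+\varepsilon h-l$ is $x_1^2S(x_2,x_3,x_4)-lx_4^8+\varepsilon h$. By Proposition 1(ii), each fixed $l$ is infeasible for large $r$, and then so is every larger value. □

## References

[1] F. Bach and A. Rudi, "Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials," SIAM Journal on Optimization 33 (2023) 2137–2159.

[2] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, "Optimal degree bounds for sum-of-squares representations," arXiv:2610.24638, 2026.

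[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] J.-M. Bony, F. Broglia, F. Colombini, and L. Pernazza, "Nonnegative functions as squares or sums of squares," Journal of Functional Analysis 232 (2006) 137–147.

[5] M.-D. Choi and T.-Y. Lam, "Extremal positive semidefinite forms," Mathematische Annalen 231 (1977) 1–18.

[6] D. Eisenbud, *The Geometry of Syzygies*, Springer, 2005.

[7] K. Fang and H. Fawzi, "The sum-of-squares hierarchy on the sphere and applications in quantum information theory," Mathematical Programming 190 (2021) 331–360.

[8] C. Fefferman and D. H. Phong, "On positivity of pseudo-differential operators," Proceedings of the National Academy of Sciences USA 75 (1978) 4673–4674.

[9] D. Hilbert, "Über die Darstellung definiter Formen als Summe von Formenquadraten," Mathematische Annalen 32 (1888) 342–350.

[10] B. Reznick, "Uniform denominators in Hilbert's seventeenth problem," Mathematische Zeitschrift 220 (1995) 75–97.

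[11] B. Reznick, "On the absence of uniform denominators in Hilbert's 17th problem," Proceedings of the American Mathematical Society 133 (2005) 2829–2834.

[12] C. Scheiderer, "Sums of squares on real algebraic surfaces," Manuscripta Mathematica 119 (2006) 395–410.

[13] L. F. Zuluaga, J. C. Vera, and J. F. Peña, "LMI approximations for cones of positive semidefinite forms," preprint, Carnegie Mellon University, May 2003.
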